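# Mimicking between Petri Nets: Separated ω-Regular Mappings Form a Maximal Decidable Boolean-Closed Class

Claude

*Autonomous unpublished manuscript*

## Abstract

An agent that mimics another may have to gather and spend resources, and so may the agent being mimicked. We study mimicking in separated domains over infinite traces, when each domain is a Petri net and the mapping is an ω-regular condition on the labels of control states. We prove that the problem is decidable for *separated* mappings, the Boolean combinations of conditions that each concern one agent. It is ACKERMANN-complete, with hardness holding for one fixed target mapping. We also prove a converse: every ω-regular mapping that is not separated has a Boolean combination with target mappings for which the problem is undecidable. Hence a Boolean-closed class of ω-regular mappings that includes the target mappings is decidable over Petri nets exactly when all its members are separated.

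## 1. Introduction

Mimicking usually has a cost. A rover that follows another burns fuel, and a factory that follows a competitor uses up stock. Such resources can be accumulated, converted into one another and spent, with no bound known in advance. Whether the follower succeeds then depends on how its reserves compare with those of the leader.

De Giacomo, Fried, Patrizi, and Zhu (2022) introduced *Mimicking Behaviors in Separated Domains* (MBSD). Agents $A$ and $B$ move in turns, each in its own finite domain, and $B$ must make the two traces satisfy a temporal *mapping*. They close by asking how much can be gained from separation, especially when the mapping is also built from conditions on one agent at a time. They observe that separation seems to help more over infinite traces than over finite ones.

We show that, for domains with unbounded resources, separation makes the difference between decidability and undecidability. Our domains are vector addition systems with states, or equivalently Petri nets, and mappings refer to the labels of control states. Games in which each player owns such a system are undecidable in general, since they include simulation between Petri nets (Jančar, 1995). The standard decidable cases let the counters constrain only one player, or give each player a single counter. We restrict neither net, and obtain two results for infinite traces.

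The first concerns *separated* mappings, such as $\bigwedge_i(\varphi_i\to\psi_i)$ with arbitrary LTL formulas $\varphi_i$ about $A$ and $\psi_i$ about $B$. For these, MBSD is decidable, and a computable winning strategy can be constructed (Theorem 1). The problem is ACKERMANN-complete (Theorem 2). As a by-product, simulation between two Petri nets becomes decidable when the simulating net may insert extra actions (Corollary 1).

The second concerns all other ω-regular mappings. Any one of them, in a suitable Boolean combination with the target mappings of De Giacomo et al., makes MBSD undecidable (Theorem 3). So the separated mappings form the largest decidable Boolean-closed class of ω-regular mappings that contains the target mappings (Corollary 2). We also show that the original finite-trace rule, in which $B$ stops both traces at once, is undecidable over Petri nets already for target mappings (Proposition 1).

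Our algorithm reduces MBSD to a finite two-player game. Both players may overspend in this game, and if both do, the one who could refill more recently wins. A finite-state winning strategy overspends only by amounts that can be predicted from the opponent's actual counters, early enough to gather them. Gathering takes time, and separation is what makes the delay harmless.

Section 2 recalls background and Section 3 defines the problem. Sections 4 and 5 treat separated and non-separated mappings. Section 6 discusses related work, and Section 7 concludes.

## 2. Preliminaries

### 2.1 ω-Regular Languages and Games

We use standard facts about ω-regular languages (Thomas, 1997). They include the languages of LTL formulas, are effectively closed under Boolean operations and projection, and are recognized by deterministic parity and Muller automata. Every nonempty one contains an *ultimately periodic* word $uv^\omega$.

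In a turn-based game on a finite graph with an ω-regular objective, one player has a finite-state winning strategy (Büchi & Landweber, 1969). The winner and such a strategy can be computed in elementary time from an automaton for the objective.

### 2.2 Vector Addition Systems

A *vector addition system with states* (VASS) with $d\ge1$ counters is a finite directed multigraph. Its nodes are *control states*, and its edges are *transitions* $\tau$ with *effects* $\Delta(\tau)\in\mathbb Z^d$. A *state* is a pair $(q,x)$ of a control state and a vector $x\in\mathbb N^d$. A transition $\tau$ from $q$ to $q'$ leads to $(q',x+\Delta(\tau))$, and is enabled if this vector is nonnegative. A *run* is a sequence of successively enabled transitions. The effect of a sequence is the sum of its effects. We write $[d]=\{1,\dots,d\}$.

Let $A_1(n)=2n$, $A_{j+1}(n)=A_j^n(1)$ and $\mathrm{Ack}(n)=A_n(n)$. A quantity is *Ackermannian* in $n$ if it is at most $\mathrm{Ack}(p(n))$ for a primitive recursive $p$. ACKERMANN is the class of problems solvable in Ackermannian time, with hardness defined by primitive recursive reductions (Schmitz, 2016). We use three known results.

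* **Coverability.** One can decide in exponential space whether a run leads from $(q,x)$ to some $(q',y')$ with $y'\ge y$. If so, there is such a run of doubly exponential length (Rackoff, 1978).
* **Bad sequences.** A sequence $(q_n,u_n)$ in $Q\times\mathbb N^d$, with $Q$ finite, is *bad* if there are no $m<n$ with $q_m=q_n$ and $u_m\le u_n$. Bad sequences are finite by Dickson's lemma. If the entries of $u_n$ are at most $c(n+1)$, the length is Ackermannian in $|Q|+c+d$ (Figueira, Figueira, Schmitz, & Schnoebelen, 2011).
* **Reachability.** Deciding whether a run leads from $(p,\mathbf 0)$ to $(q,\mathbf 0)$ is ACKERMANN-hard (Czerwiński & Orlikowski, 2021; Leroux, 2021). If such a run exists, there is one of length Ackermannian in the size of the VASS (Leroux & Schmitz, 2019).

## 3. Mimicking Behaviors in Resource Domains

**Definition 1 (Resource Domain).** A *resource domain* over a finite set $Prop$ is a VASS with an initial state $(q_0,x_0)$ and a labeling of control states by subsets of $Prop$. Every control state must have an outgoing transition with nonnegative effect.

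The last requirement ensures that the agent can always move. Any VASS meets it after we add a sink labeled *stuck*, reachable from everywhere at no cost. The mapping can then specify the consequences of entering it.

Let $Prop^A$ and $Prop^B$ be disjoint, and put $\Sigma=2^{Prop^A}$ and $\Gamma=2^{Prop^B}$.

**Definition 2.** A *mapping* is a relation $\Phi\subseteq\Sigma^\omega\times\Gamma^\omega$ that is ω-regular as a language over $\Sigma\times\Gamma$. It is *separated* if it is a Boolean combination of conditions $\alpha\in L$ and $\beta\in L'$ on the pair $(\alpha,\beta)$, with $L$ and $L'$ ω-regular.

In complexity statements, a separated mapping is given as such a combination of LTL formulas or Büchi automata. Examples are the *target mappings* $\bigwedge_i(\Diamond\varphi_i\to\Diamond\psi_i)$, where $\varphi_i$ and $\psi_i$ are Boolean formulas over $Prop^A$ and $Prop^B$, respectively.

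**Definition 3.** An instance of MBSD over resource domains is a triple $\mathcal P=(\mathcal D_A,\mathcal D_B,\Phi)$. In each round $n=1,2,\dots$, agent $A$ takes an enabled transition of $\mathcal D_A$, and then $B$ takes one of $\mathcal D_B$. Both see all earlier moves. Agent $B$ wins if the two infinite sequences of labels satisfy $\Phi$, and otherwise $A$ wins. A *solution* is a winning strategy for $B$, and the problem is to decide whether one exists.

Separated mappings also cover Boolean combinations of single-agent LTL$_f$ formulas, provided each agent ends *its own* trace by entering a designated sink. A common stopping time behaves differently, as Section 5.3 shows.

## 4. Mimicking Behaviors with Separated Mapping Specifications

We begin with an example, and then give the algorithm and a matching lower bound.

### 4.1 Separated Mapping Specifications in the Rover World

Each of two rovers starts in a depot, where every step loads one unit of fuel. A rover may leave, once and for all, for either of two sites, *red* and *blue*. Resting at a site is free. Crossing to the other site costs $A$ one unit and $B$ ten. We ask that $B$ settle wherever $A$ settles:
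$$\Phi=(\Diamond\Box\, red\to\Diamond\Box\, red')\wedge(\Diamond\Box\, blue\to\Diamond\Box\, blue').$$
Agent $B$ wins. It waits until $A$ has left with some amount $n$, loads at least $10n$ units, and follows.

Now add the conjunct $\Diamond(red'\vee blue')$, so that $B$ must eventually leave. Then $A$ wins, whatever positive costs we choose. It waits for $B$ to leave, loads enough to outlast it, and moves away whenever $B$ arrives.

Treating both counters as inexhaustible would give the wrong answer for the second instance. A correct abstraction must remember who had the later chance to refill. In general nets a refill may itself consume other resources, and we must account for that too.

### 4.2 Solving MBSD with Separated Mapping Specifications

We first take the product of each domain with deterministic Muller automata for the conditions that concern it. The winner then depends only on the two sets of transitions taken infinitely often. Let $W$ be the set of such pairs on which $B$ wins.

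#### 4.2.1 A Finite Graph for Each Domain

We use a variant of the construction of Karp and Miller (1969). Consider pairs $(q,u)$ with $u\in(\mathbb N\cup\{\omega\})^d$, where $\omega+z=\omega$. Call $(q,u)$ *improvable* if some cycle $\gamma$ at $q$ is executable from $u$, has nonnegative effect on all finite coordinates of $u$, and has positive effect on at least one of them. This is decided by coverability queries. If so, fix one such $\gamma$, and let $\mathrm{acc}(q,u)$ set the finite coordinates that $\gamma$ increases to $\omega$. Otherwise let $\mathrm{acc}(q,u)=(q,u)$.

The graph $G=(V,\mathcal E)$ is generated from $(q_0,x_0)$. For each node $(q,u)$ and each transition $\tau$ from $q$ to $q'$ with $u+\Delta(\tau)\ge0$, there is an edge to $\mathrm{acc}(q',u+\Delta(\tau))$. This edge carries $\tau$ and has effect $\Delta(\tau)$. It *accelerates* if it introduces an $\omega$.

Every node has an outgoing edge. Every run of the domain has a unique *lift* to a path of $G$ from the initial node. Infinite paths below always start at that node.

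**Lemma 1.** *The graph $G$ is finite and can be computed in Ackermannian time. Moreover, given $N$, every infinite path whose prefixes all have effect at least $-N$ in every coordinate can be turned online into a run, by inserting finitely many transitions.*

*Proof.* Take a path from the initial node that repeats no node. At most $d$ of its edges accelerate. Delete their targets and the initial node. The remaining nodes are not improvable. They therefore form a bad sequence, if we regard the set of $\omega$-coordinates as part of the control state. Their finite entries grow at most linearly along the path. So the path has Ackermannian length, which gives the first statement.

For the second, let $L$ bound the absolute effect, in each coordinate, of all prefixes of the chosen cycles $\gamma$. After the $j$-th accelerating edge, insert $N_j=N(L+1)^{d-j}$ copies of its cycle.

A coordinate that is finite in the current node has exactly the value shown there. So it permits the next edge and any insertion following that edge. A coordinate that became $\omega$ at the $j$-th acceleration has, at all moments after that insertion, value at least
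$$-N+N_j-L\sum_{j<j'\le d}N_{j'}=0.\qquad\square$$

#### 4.2.2 Expiry Times

Let $\pi=e_1e_2\cdots$ be an infinite path of $G$, and let $\mathrm{Inf}(\pi)$ be the set of edges it takes infinitely often. The *record* $r_n$ lists the distinct edges of $e_1\cdots e_n$ in the order of their last occurrences. It determines the current node.

If the previous occurrence of $e_n$ was at step $m$, the *hit* at step $n$ is $H_n=\{e_{m+1},\dots,e_n\}$. If $e_n$ is new, $H_n=\emptyset$. Both $r_n$ and $H_n$ are determined by $r_{n-1}$ and $e_n$. We need three properties.

* **(H1)** For all large $n$, $H_n\subseteq\mathrm{Inf}(\pi)$.
* **(H2)** If consecutive nonempty factors $w,w'$ both have edge set $E$, then all hits in $w'$ are contained in $E$, and one of them equals $E$.
* **(H3)** If $m<n$ and $r_m=r_n$, then some hit in $(m,n]$ equals $E=\{e_{m+1},\dots,e_n\}$.

The first is immediate. For the others, the edges of $E$ are the $|E|$ most recent entries of the record when the factor $w'$, respectively $(m,n]$, begins. The next occurrence of the oldest of them has hit $E$.

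A *tour* of a set $E$ of edges is a nonempty closed walk whose edge set is exactly $E$. For $J\subseteq[d]$, call $E$ *$J$-sustainable* if some tour of $E$ has nonnegative effect on $J$. Let $\mathrm{gain}(E,J)$ be the set of $i\in J$ on which some such tour is positive. It is empty if $E$ is not $J$-sustainable.

Tours of $E$ can be rotated and concatenated. So for each $J$-sustainable $E$ we can fix a tour $z_{E,J}$ that is nonnegative on $J$ and positive on all of $\mathrm{gain}(E,J)$. These objects are computable by linear programming. Indeed, by Euler's theorem, the edge-count vectors of the tours of a connected set $E$ are the positive integer solutions of the flow equations on $E$.

For $0\le t\le n$, define the counters that have had no chance of a refill since time $t$:
$$F_t(t)=[d],\qquad F_t(n)=F_t(n-1)\setminus\mathrm{gain}(H_n,F_t(n-1))\quad(n>t).$$
These sets decrease with $n$ to a limit $F_t(\infty)$. They increase with $t$, by induction on $n$, because $J\subseteq J'$ implies $\mathrm{gain}(E,J')\cap J\subseteq\mathrm{gain}(E,J)$.

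**Definition 4.** The *expiry time* $\mathrm{ex}(\pi)$ is the least $t$ such that $\mathrm{Inf}(\pi)$ is not $F_t(\infty)$-sustainable, or $\infty$ if there is none.

By monotonicity, $\mathrm{ex}(\pi)\le t$ if and only if $\mathrm{Inf}(\pi)$ is not $F_t(\infty)$-sustainable. Intuitively, such a path would exhaust any finite stock held at time $t$.

We next show that in a real run the counters in $F_t(n)$ stay within a range known at time $t$. A *view* is a triple $(r,J,y)$ of a record, a set $J\subseteq[d]$ and a vector $y\in\mathbb N^J$. It has a successor for each edge $e$ leaving its current node with $y+\Delta(e)\ge0$ on $J$. The successor is obtained by updating the record, removing from $J$ the gain of the hit, and restricting $y+\Delta(e)$ to the new set.

If $\pi$ is the lift of a run with counter values $x_n$, then its *$t$-views*
$$\big(r_n,\;F_t(n),\;x_n|_{F_t(n)}\big),\qquad n\ge t,$$
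form a sequence of successive views.

**Lemma 2.** *Only finitely many views are reachable from any view. The lift of an infinite run has expiry time $\infty$.*

*Proof.* If infinitely many views were reachable, König's lemma would give an infinite sequence of distinct successive views. Its set $J$ is eventually constant. By Dickson's lemma, some view $(r,J,y)$ in this final part is followed later by $(r,J,y')$ with $y\le y'$ and $y\ne y'$. The edges in between form a tour of a set $E$ with $\mathrm{gain}(E,J)\neq\emptyset$. By (H3), $E$ is one of the hits. So $J$ shrinks, a contradiction.

For a lifted run and any $t$, some $t$-view therefore recurs infinitely often. Two occurrences that are late enough and far enough apart enclose a tour of $\mathrm{Inf}(\pi)$ with zero effect on $F_t(\infty)$. $\square$

For a run, let $K_t$ be the number of views reachable from $(r_t,[d],x_t)$. It can be computed from the first $t$ moves by exhaustive exploration.

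#### 4.2.3 Turning Paths into Runs

A *$t$-drain of length $b$* in $\pi$ is a sequence of times $t\le n_0<\dots<n_b$ such that, for some $J$ and $E$:

* $F_t(n_0)=F_t(n_b)=J$;
* every interval $(n_{j-1},n_j]$ has edge set $E$;
* $E$ is not $J$-sustainable.

The next lemma is the main step. It shows that a path can be made executable if a bound on its $t$-drains becomes available at time $t$.

**Lemma 3.** *Let $b_0,b_1,\dots$ be positive integers such that, for every $t$, the path $\pi$ has no $t$-drain of length $b_t$. Then there are a number $N$ and possibly empty closed walks $\iota_n$ such that:*

1. *$N$ is computable from $b_0$, and $\iota_n$ from $e_1,\dots,e_n$ and $b_0,\dots,b_n$;*
2. *$\iota_n$ uses only edges of $H_n$;*
3. *$e_1\iota_1e_2\iota_2\cdots$ is a path whose prefixes all have effect at least $-N$ in every coordinate.*

*Proof.* In sums, we identify walks with their edge-count vectors. Let $Z$ be the finite set consisting of the simple cycles of $G$ and the tours $z_{E,J}$. Let $\kappa$ be an integer exceeding every entry of every vector in $Z$.

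If $c\in Z$ uses only edges of $E$, then $\kappa z_{E,J}-c$ is positive on $E$ and satisfies the flow equations. It is therefore a tour of $E$, which we call a *completion*. Let $\ell$ bound the lengths of all simple paths, members of $Z$ and completions. Let $L$ bound the absolute effect, in each coordinate, of all walks of length at most $\ell$.

We maintain a decomposition of the edge-count vector of the output into three parts: a simple path called the *stack*, a collection of *debts*, and a collection of *pumps*. A debt $(\mu,c,g)$ stands for $\mu$ copies of $c\in Z$ and has *grade* $g\ge-1$. Pumps use numbers $M_{t,j}$ that we fix below. Step $n$ proceeds as follows.

1. Output $e_n$ and append it to the stack. If this closes a simple cycle $c$, remove $c$ from the stack and open a debt $(1,c,-1)$.
2. If $H_n$ is $F_s(n-1)$-sustainable for some $s<n$, take the largest such $s$ and let $z=z_{H_n,F_s(n-1)}$. Consider each debt $(\mu,c,g)$ with $g<s$ whose edges lie in $H_n$. Output $\mu$ copies of the completion $\kappa z-c$, and change this debt to $(\kappa\mu,z,s)$.
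3. For each $t<n$ with $F_t(n)\ne F_t(n-1)$, let $j=|F_t(n-1)|$ and output $M_{t+1,j}$ copies of $z_{H_n,F_t(n-1)}$. Call this *pump $(t+1,j)$*.

The inserted walks are tours of $H_n$, which contains $e_n$, so they can start at the current node. Each pump name is used at most once. A debt's multiplicity changes only when its grade increases, so $\mu\le\kappa^{g+1}$.

**Claim 1.** *At every moment, the number of debts of grade less than $t$ is at most a number $D_t$ computable from $t$ and $b_t$.*

Call an interval $(m,n]$ with $m\ge t$ *calm* if $F_t(m)=F_t(n)$. Put
$$C_0=0,\qquad C_k=(b_t+3)(C_{k-1}+1)+|V|.$$
We show by induction on $k$ that if a calm interval uses at most $k$ distinct edges, then at most $C_k$ of the debts opened in it have grade less than $t$ at its end.

Let the interval have edge set $E$ with $|E|=k\ge1$, and let $J$ be its value of $F_t$. Cut it greedily as $w_1\cdots w_pw'$, where each $w_j$ is as short as possible with edge set $E$, and $w'$ misses an edge of $E$. Without its last edge, $w_j$ uses fewer than $k$ edges. Grades never decrease, so each of the $p+1$ pieces accounts for at most $C_{k-1}+1$ of the debts we are counting.

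If $E$ is not $J$-sustainable, then $p<b_t$ and the bound follows. It also follows if $p\le2$.

In the remaining case, consider the debts opened in $w_2\cdots w_{p-1}$. At most $|V|$ of them remove from the stack an edge pushed before the interval began. The others use only edges of $E$ when opened. By (H2), this remains true through $w_p$, and some step of $w_p$ has hit $E$. At that step $s\ge t$, so afterwards all of them have grade at least $t$. Counting $w_1$, $w_p$ and $w'$ gives the bound $3(C_{k-1}+1)+|V|\le C_k$.

The completed steps after time $t$ consist of at most $d$ steps that change $F_t$ and at most $d+1$ calm intervals. Adding the first $t$ steps and the step in progress, we may take
$$D_t=t+(d+1)(C_{|\mathcal E|}+1).$$
This proves Claim 1.

We now fix the numbers. Let $P_t=2L(1+\kappa^tD_t)$ and $N=P_0$. Order the pairs $(t,j)$ with $t\ge1$ and $j\in[d]$ lexicographically, and put
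$$M_{t,j}=P_t+L\sum_{(t',j')<(t,j)}M_{t',j'}.$$
Pump $(t,j)$ occurs no earlier than step $t$, and $M_{t,j}$ depends only on $b_1,\dots,b_t$. This gives properties 1 and 2.

For property 3, fix a counter $i$ and a moment during step $n$. Let $t\le n-1$ be least with $i\in F_t(n-1)$. By monotonicity,
$$i\in F_s(n'-1)\quad\text{whenever } t\le s<n'\le n.$$
So debts of grade at least $t$, and pumps $(t',j)$ with $t'>t$, consist of tours that are nonnegative on $i$.

The stack and the unfinished tour, if there is one, contribute at least $-2L$. A debt of grade less than $t$ has at most $\kappa^t$ copies. If it is being changed at this moment, its new copies are either nonnegative on $i$ or at most $\kappa^t$ in number. By Claim 1, everything except the pumps $(t',j)$ with $t'\le t$ therefore contributes at least $-P_t$.

If $t=0$, there are no such pumps, and the total is at least $-N$.

If $t\ge1$, then $i$ left $F_{t-1}$ at a step before $n$. The corresponding pump $(t,j)$ is complete and contributed at least $M_{t,j}$. Any pump $(t,j')$ with $j'>j$ occurred earlier, while $i$ was still in $F_{t-1}$, and is nonnegative on $i$. All remaining pumps have names smaller than $(t,j)$. The total is thus at least
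$$-P_t+M_{t,j}-L\sum_{(t',j')<(t,j)}M_{t',j'}=0.\qquad\square$$

#### 4.2.4 The Finite Game

Let $G_A$ and $G_B$ be the graphs of the two domains. In the game $\mathcal G_{\mathcal P}$, the agents build paths $\pi_A$ and $\pi_B$ in these graphs, one edge per round, with $A$ first. Agent $B$ wins if either

* $\mathrm{ex}(\pi_A)$ is finite and $\mathrm{ex}(\pi_A)\le\mathrm{ex}(\pi_B)$; or
* both expiry times are infinite, and the sets of transitions carried by $\mathrm{Inf}(\pi_A)$ and $\mathrm{Inf}(\pi_B)$ form a pair in $W$.

This objective is ω-regular. Given a path with a marked time $t$, a deterministic Muller automaton that stores $r_n$ and $F_t(n)$ tests whether $\mathrm{ex}(\pi)\le t$. The objective is obtained from these automata and $W$ by a fixed number of Boolean operations and projections.

**Lemma 4.** *From a finite-state winning strategy of either agent in $\mathcal G_{\mathcal P}$, one can construct a computable winning strategy of the same agent in $\mathcal P$.*

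*Proof.* Let $X$ be the agent with the strategy and $Y$ its opponent. Enlarge the strategy's memory to include both records, and let $m$ be the number of memory states.

In $\mathcal P$, agent $X$ lifts the run of $Y$ to a path $\pi_Y$ and computes the response $\pi_X$ of its strategy. By Lemma 2, $\mathrm{ex}(\pi_Y)=\infty$. Since the strategy wins, $\mathrm{ex}(\pi_X)=\infty$ as well, and $W$ decides this play in favor of $X$.

Put $t^-=t$ if $X=B$, and $t^-=\max(t-1,0)$ if $X=A$. Let $b_t=mK_{t^-}$, where $K$ refers to the run of $Y$. Agent $X$ knows $b_0$ at the start, and knows $b_t$ when it makes its $t$-th move.

**Claim 2.** *The path $\pi_X$ has no $t$-drain of length $b_t$.*

Suppose it has one, with sets $J$ and $E$. Two of its $b_t+1$ times, say $n<n'$, have the same memory state and the same $t^-$-view of $Y$. Repeating rounds $n+1,\dots,n'$ forever gives another play $(\pi'_A,\pi'_B)$ of $\mathcal G_{\mathcal P}$ that follows the strategy.

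The records, the set $F_t$ of $X$ and the set $F_{t^-}$ of $Y$ agree at times $n$ and $n'$. So these two sets never change again in the new play. For $X$, the limit set is $J$ and $\mathrm{Inf}(\pi'_X)=E$, whence $\mathrm{ex}(\pi'_X)\le t$. For $Y$, the repeated tour has zero effect on the limit set, whence $\mathrm{ex}(\pi'_Y)>t^-$.

If $X=B$, this gives $\mathrm{ex}(\pi'_B)\le t<\mathrm{ex}(\pi'_A)$, so $B$ loses. If $X=A$, it gives $\mathrm{ex}(\pi'_A)\le t\le\mathrm{ex}(\pi'_B)$, so $A$ loses. Either outcome is a contradiction, which proves Claim 2.

Agent $X$ now feeds $\pi_X$ and the bounds $b_t$ to Lemma 3, and feeds the output to Lemma 1. This produces a run of its domain online. Both procedures only insert moves. So at least $n$ transitions of the run are known when $X$ must move in round $n$, and $X$ plays the $n$-th of them.

By (H1), and since Lemma 1 inserts finitely many transitions, this run and $\pi_X$ take the same transitions infinitely often. Hence $X$ wins in $\mathcal P$. $\square$

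**Theorem 1.** *Infinite-trace MBSD over resource domains with separated mappings is decidable and belongs to ACKERMANN. A computable winning strategy for the winner can be constructed from the instance.*

*Proof.* One agent has a finite-state winning strategy in $\mathcal G_{\mathcal P}$, and by Lemma 4 that agent wins $\mathcal P$. The initial products take elementary time, and the graphs take Ackermannian time by Lemma 1. Constructing and solving $\mathcal G_{\mathcal P}$ is elementary in the size of the graphs and of the instance. $\square$

### 4.3 A Matching Lower Bound

**Theorem 2.** *Infinite-trace MBSD over resource domains is ACKERMANN-hard for the fixed target mapping $(\Diamond a\to\Diamond a')\wedge(\Diamond b\to\Diamond b')$.*

*Proof.* We reduce reachability from $(p,\mathbf 0)$ to $(q,\mathbf 0)$ in a VASS $\mathcal V$. The idea is that the agent able to postpone its choice of target longer wins.

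We need a terminating VASS with a very long run, in the style of Mayr and Meyer (1981). Let the program $R_0$ increment a counter $x$, and let $R_j$ be
$$\textbf{loop}\,\{x\mathrel{-}=1;\ y_j\mathrel{+}=1\};\quad\textbf{loop}\,\{y_j\mathrel{-}=1;\ x\mathrel{+}=1;\ R_{j-1}\},$$
where each loop may be repeated any number of times. By induction all runs are finite, since $R_{j-1}$ does not touch $y_j$. Also by induction, for $j,n\ge1$ the program $R_j$ can raise $x$ from $n$ to at least $A_j(n)$.

Let $N$ be the length of a longest run of $R_m$ from $x=m$. It exists by König's lemma and is at least $\mathrm{Ack}(m)-m$. By the bound of Leroux and Schmitz, we can choose $m$ primitive recursively so that a positive instance has a witness whose length and counter sums are all at most $N$.

Both domains have three phases, with one move for each change of phase.

1. Run $R_m$ for any number of steps. Each step also increments two new counters, *time* and *room*.
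2. In $\mathcal D_B$, run $\mathcal V$ from $(p,\mathbf 0)$. Each step decrements *time*, and changes *room* so that *room* plus the sum of the counters of $\mathcal V$ stays constant. This phase can end only at $q$. In $\mathcal D_A$, the phase is a single control state without a loop.
3. Each move decrements *time* or *room*.

From every state of these phases, $A$ can move for free to either of two sinks, labeled $a$ and $b$. Agent $B$ likewise has sinks labeled $a'$ and $b'$.

Either agent makes at most $3N+2$ moves before entering a sink, and $A$ can attain this bound. Agent $B$ attains it exactly when it can enter phase 3 with $\mathit{room}=N$. This is possible if and only if the reachability instance is positive.

If $B$ can attain the bound, it waits until $A$ enters a sink and enters the corresponding sink in the same round. Otherwise $A$ waits until $B$ enters a sink, and then enters the other one. $\square$

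### 4.4 Simulation up to Insertions

Consider two VASS whose transitions carry actions. An *insertion simulation* is a relation between their states with the following property. If $s$ is related to $s'$ and $s\xrightarrow{a}s_1$, then some nonempty run from $s'$, whose last action is $a$, ends in a state to which $s_1$ is related.

**Corollary 1.** *It is decidable whether an insertion simulation relates the initial states of two given VASS.*

*Proof.* Split each transition with action $a$ into two, with actions $\#$ and $a$, the first carrying the effect. Store the last action in the control state and use it as the label. Add zero-effect loops, so that agents can rest. Take the mapping $\bigwedge_a(\Diamond\Box a\to\Diamond\Box a')$, where $a$ ranges over the actions and $\#$.

Given an insertion simulation, $B$ answers the transitions of $A$ in order and rests when it has caught up. If $A$ rests halfway through a transition, $B$ rests halfway through the last transition of its answer. This strategy wins.

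Conversely, fix a winning strategy for $B$. Relate two states of the original systems if some history following the strategy ends in them. Given such a history and a transition $s\xrightarrow{a}s_1$, let $A$ perform $\#$ and rest until $B$ shows $\#'$. Then let $A$ perform $a$ and rest until $B$ shows $a'$. Both waits end because the strategy wins, and the moves of $B$ form the required run. Theorem 1 completes the proof. $\square$

## 5. Mimicking Behaviors with Non-Separated Mapping Specifications

We now show that every non-separated mapping can be used to force one agent to copy the other. Some mappings, such as $\Diamond\Box(a\leftrightarrow a')$, forgive finitely many mistakes. We therefore start with an undecidable copying problem that tolerates them.

### 5.1 A Robust Copying Problem

Fix the set of actions
$$\Lambda=\{\mathit{inc}_j,\mathit{dec}_j,\mathit{zero}_j,\mathit{idle}_j: j=1,2\}\cup\{\mathit{start},\mathit{halt}\}.$$

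**Lemma 5.** *From a deterministic two-counter machine $M$, started with zero counters, one can construct two four-counter VASS, a leader and a copier, with actions in $\Lambda$, such that:*

1. *if $M$ does not halt, the copier can match every action of the leader online, forever;*
2. *if $M$ halts, the leader has an infinite run whose actions differ infinitely often from those of every infinite run of the copier.*

*Every control state has loops for both idle actions, with nonnegative effect.*

*Proof.* Each system has counters $c_1,c_2,\bar c_1,\bar c_2$, initially zero. The *standard effect* of every action adds 1 to both $\bar c_1$ and $\bar c_2$. In addition, $\mathit{inc}_j$ adds 1 to $c_j$ and subtracts 2 from $\bar c_j$, while $\mathit{dec}_j$ does the reverse. Every transition will have the standard effect of some action. So, whatever happens, after $n$ steps both systems satisfy
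$$2c_j+\bar c_j=n.$$

The leader uses standard effects. It performs *start*, then any increments and decrements, then $\mathit{zero}_1\mathit{zero}_1\mathit{zero}_2\mathit{zero}_2$. It then follows the program of $M$. It takes a zero branch by performing $\mathit{zero}_j\mathit{zero}_j$, without any check. From the halting instruction it performs *halt* and returns to its initial control state.

The copier has two main control states, *off* (initial) and *on*. Both have loops for the increment, decrement and zero actions. Action *start* leads from both to *off*, and *halt* is available only as a loop at *on*. These transitions have standard effects. From both states there is also a two-step *detour* to *on*, with actions $\mathit{zero}_j\mathit{zero}_j$ and with the effects of $\mathit{dec}_j$ and then $\mathit{inc}_j$. Finally, add the idle loops everywhere in both systems.

Suppose $M$ does not halt. The copier takes the detour whenever the leader begins a zero test with $c_j>0$. Outside detours, its counters equal those of the leader. The leader can reach *halt* only after a false test since its last *start*, and then the copier is in *on*. So every action is matched.

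Suppose $M$ halts. The leader repeats the following *attempt* forever. It performs *start*. For $j=1,2$ in turn, it performs $\mathit{inc}_j$ until $\bar c_j=0$. It then empties $c_1$ and $c_2$, simulates $M$ faithfully, and performs *halt*. It idles before each increment of the simulation, so that the increment is enabled.

Assume the copier matches a whole attempt. After *start* it is in *off*. When the leader has $\bar c_j=0$, the invariant shows that the copier's $c_j$ is at most the leader's. This inequality persists while the copier stays in *off*. All zero tests of the leader are truthful, so the detour is never enabled at a zero action. Thus the copier cannot match *halt*. Hence every attempt contains a mismatch. $\square$

### 5.2 Channels in Non-Separated Mappings

We write $\Psi(\alpha,\beta)$ for the truth value of a mapping $\Psi$. Below, unbarred finite words are over $\Sigma$ and barred ones are over $\Gamma$.

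**Definition 5.** A *timing channel* for $\Psi$ consists of nonempty words $u,\bar u,v,\bar v$, with $|u|=|\bar u|$ and $|v|=|\bar v|$, and ultimately periodic words $\alpha,\beta$, such that for all $m,r\ge0$,
$$\Psi(uv^m\alpha,\ \bar u\bar v^{m+r}\beta)\iff r=0.$$
A *tail channel* for $\Psi$ consists of nonempty words $u,\bar u$ of equal length and codes $f:\Lambda\to\Sigma^\ell$ and $\bar f:\Lambda\to\Gamma^\ell$, with $\ell\ge1$, such that
$$\Psi\big(uf(a_1)f(a_2)\cdots,\ \bar u\bar f(b_1)\bar f(b_2)\cdots\big)$$
is true if $a_n=b_n$ for all $n$, and false if $a_n\ne b_n$ for infinitely many $n$.

**Lemma 6.** *If an ω-regular mapping $\Psi$ is not separated, then $\Psi$ or $\neg\Psi$ has a timing channel or a tail channel.*

*Proof.* Fix a deterministic parity automaton for $\Psi$ with $n$ states. Call $\alpha$ and $\alpha'$ *equivalent* if $\Psi(\alpha,\beta)=\Psi(\alpha',\beta)$ for all $\beta$.

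For ultimately periodic $\alpha$, both its equivalence class and its section $\{\beta:\Psi(\alpha,\beta)\}$ are effectively ω-regular, by the closure properties. In particular, inequivalent ultimately periodic words are distinguished by an ultimately periodic $\beta$. If finitely many such classes contained all ultimately periodic words, they would cover $\Sigma^\omega$. Then $\Psi$ would be a finite union of products of a class and a section, and so separated. Hence there are infinitely many pairwise inequivalent ultimately periodic words.

Assume that neither $\Psi$ nor $\neg\Psi$ has a timing channel.

**Claim 3.** *There is a bound $k_0$ on the size of every finite family of pairwise inequivalent, ultimately periodic words that coincide from some position on.*

For each $x\in\Sigma^{n+1}$ and $\bar x\in\Gamma^{n+1}$, fix a prefix $(u,\bar u)(v,\bar v)$ of $(x,\bar x)$, with both factors nonempty, such that $(v,\bar v)$ loops on the state reached by $(u,\bar u)$.

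Let the words of the family coincide after their first $\ell$ letters. The *type* of a member $\alpha$ consists of its prefix $x$ of length $n+1$ and, for each $\bar x$, the state reached on the first $\ell$ letters of $(\alpha,\bar u\bar v^\omega)$. The number of types has a bound $k_0$ independent of $\ell$.

Suppose two members $\alpha,\alpha'$ have the same type. Let an ultimately periodic $\beta$ distinguish them, and take $u,v,\bar u,\bar v$ for their common prefix $x$ and the prefix $\bar x$ of $\beta$. Write $\beta=\bar u\beta_0$ and put
$$s_r=\Psi(\alpha,\bar u\bar v^r\beta_0),\qquad s'_r=\Psi(\alpha',\bar u\bar v^r\beta_0).$$
Then $s_0\ne s'_0$, while $s_r=s'_r$ for $r\ge\ell$ because the types agree. Both sequences are ultimately periodic in $r$, since the sections are ω-regular. So for a suitable $R\ge1$, all $s_{rR}$ and $s'_{rR}$ with $r\ge1$ have one value.

One of $s_0,s'_0$ differs from this value, say $s_0$. Write $\alpha=u\alpha_0$. Since $(v,\bar v)$ is a loop,
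$$\Psi\big(uv^{mR}\alpha_0,\ \bar u\bar v^{(m+r)R}\beta_0\big)=s_{rR}.$$
This is a timing channel for $\Psi$ or $\neg\Psi$, a contradiction. Claim 3 follows.

Next, start from an infinite set of pairwise inequivalent ultimately periodic words. Choose an ultimately periodic $\beta_1$ that splits it into two nonempty parts. Keep an infinite part, choose $\alpha_1$ from the other part, and repeat. After passing to a subsequence and possibly negating $\Psi$, we have
$$\Psi(\alpha_i,\beta_i)\text{ true},\qquad\Psi(\alpha_i,\beta_j)\text{ false for }i>j.$$

Take a sufficiently long initial part of this sequence. Write $\alpha_i=u_iv_i^\omega$ and $\beta_j=\bar u_j\bar v_j^\omega$, with all prefixes of one positive length and all periods of one positive length.

The *profile* of a finite word gives, for each starting state, the state reached and the largest priority seen. Acceptance of an infinite concatenation depends only on the profiles of its factors. By Ramsey's theorem we can retain $k=\max(k_0+1,5)$ indices, renamed $1,\dots,k$, on which the profiles of $(u_i,\bar u_j)$ and $(v_i,\bar v_j)$ depend only on how $i$ compares with $j$. Call these profiles $p_<,p_=,p_>$ and $h_<,h_=,h_>$, respectively. Then $p_=h_=^\omega$ is accepted and $p_>h_>^\omega$ is rejected.

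**Claim 4.** *Changing one sign in an ultimately periodic sequence $p_{\circ_0}h_{\circ_1}h_{\circ_2}\cdots$ does not affect acceptance.*

Realize all other factors by fixed words, ultimately periodically. In the chosen position put $(v_i,\bar v_j)$, or $(u_i,\bar u_j)$ if it is the first position. This gives $k$ words over $\Sigma$ that eventually coincide, and $k$ words over $\Gamma$. The value of $\Psi$ on the pair $(i,j)$ depends only on the sign.

By Claim 3, two rows $i<i'$ of this table are equal. Column $i$ shows that the signs $=$ and $>$ give the same value. Column $i'$ shows the same for $<$ and $=$. This proves Claim 4.

Now regard the automaton as reading the three letters $h_<,h_=,h_>$. Choose a finite word $\rho$ over them such that $p_=\rho$ leads into a bottom strongly connected component $C$. By Claim 4,
$$p_=\rho\,h_=^\omega\text{ is accepted},\qquad p_=\rho\,h_>^\omega\text{ is rejected}.$$

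There is a nonempty word $w$ over the three letters that, from every state of $C$, sees the largest priority on the transitions of $C$. It is built by appending one suitable piece for each starting state. So all continuations of $p_=\rho$ that contain $w$ infinitely often receive the same *verdict*.

Let $(u,\bar u)$ realize $p_=\rho$. We describe the codes as sequences of indices, where $i$ stands for $v_i$ in $f$ and for $\bar v_i$ in $\bar f$. Let $\hat w\in\{2,3,4\}^{|w|}$ be the sequence for $B$ that produces $w$ when $A$ constantly plays 3. Every code has one segment of length $|w|$ for each $c\in\Lambda$, filled as follows. A number denotes a constant segment.

| Verdict | $f(a)$, $c=a$ | $f(a)$, $c\ne a$ | $\bar f(b)$, $c=b$ | $\bar f(b)$, $c\ne b$ |
|---|---|---|---|---|
| reject | $\hat w$ | 3 | $\hat w$ | 3 |
| accept | 5 | 3 | $\hat w$ | 1 |

If $a\ne b$, segment $b$ produces $w$ in either row. If $a=b$, the first row produces only $h_=$ and the second only $h_>$. So the first row gives a tail channel for $\Psi$, and the second gives one for $\neg\Psi$. $\square$

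### 5.3 Undecidability of MBSD with Non-Separated Mapping Specifications

**Theorem 3.** *For every ω-regular mapping $\Psi$ that is not separated, there is a fixed Boolean combination $\Phi$ of $\Psi$ and target mappings over fresh propositions for which infinite-trace MBSD is undecidable. This holds for resource domains with four counters each.*

*Proof.* By Lemma 6, after negating $\Psi$ if necessary, $\Psi$ has a channel. Given a two-counter machine $M$, we build domains in which $B$ wins if and only if $M$ does not halt. Agent $A$ first spells $u$ and then runs the leader of Lemma 5. Agent $B$ first spells $\bar u$ and then runs the copier. Each transition is stretched into its own chain of control states, and its effect is applied on entering the chain.

For a tail channel, the chain for action $a$ spells $f(a)$ in $\mathcal D_A$ and $\bar f(a)$ in $\mathcal D_B$. Take $\Phi=\Psi$. Correctness follows from the two parts of Lemma 5.

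For a timing channel, every chain spells $v$ in $\mathcal D_A$ and $\bar v$ in $\mathcal D_B$. After a chain for action $a$, agent $A$ may *quit* into a lasso that spells $\alpha$ and also carries a fresh proposition $p_a$. Likewise, $B$ may quit into a lasso that spells $\beta$ and carries $p'_a$. Take
$$\Phi=\bigwedge_{a\in\Lambda}(\Diamond p_a\leftrightarrow\Diamond p'_a)\ \wedge\ \Big(\big(\bigvee_{a\in\Lambda}\Diamond p_a\big)\to\Psi\Big).$$
This has the required form, because $\Diamond p_a\equiv\neg(\Diamond p_a\to\Diamond\mathit{false})$ and $\Diamond p'_a\equiv\Diamond\mathit{true}\to\Diamond p'_a$.

If $M$ does not halt, $B$ wins by matching every action and quitting exactly when $A$ does.

If $M$ halts, $A$ follows the run of Lemma 5(2). If $B$ quits before any mismatch, $A$ never quits and wins. Otherwise $A$ quits right after the first mismatch, say its action $a$ against $b\ne a$. If $B$ quits in the same round, it shows the wrong proposition. If it quits later, $\Psi$ fails. If it never quits, $p'_a$ is missing. So $A$ wins. $\square$

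**Corollary 2.** *Let $\mathcal C$ be a class of ω-regular mappings, given by automata or LTL formulas, that contains all target mappings and is closed under Boolean operations. Infinite-trace MBSD over resource domains is decidable for mappings from $\mathcal C$ if and only if every member of $\mathcal C$ is separated.*

*Proof.* Necessity is Theorem 3. For sufficiency, a separated mapping has finitely many equivalence classes in the sense of Lemma 6, all ω-regular. Enumerate ultimately periodic words until their classes cover $\Sigma^\omega$. Their classes and sections give a separated presentation, to which Theorem 1 applies. $\square$

Finally, we return to the finite-trace rule of De Giacomo et al. with $B$ as the stop agent. There $B$ wins if some finite prefix of the play, ending after a full round, satisfies the mapping. The common stopping time acts as a channel.

**Proposition 1.** *Under this finite-trace rule, MBSD over resource domains is undecidable for a fixed target mapping.*

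*Proof.* Let $B$ run the leader. Let $A$ make one dummy move and then run the copier, so that its $n$-th action directly follows the $n$-th action of $B$. After an action $a$, agent $A$ may quit to a sink labeled $p_a$. After an action $a$, agent $B$ may quit to a state labeled $p'_a$, followed by a sink labeled *done*. The mapping is
$$(\Diamond\mathit{true}\to\Diamond\mathit{done})\wedge\bigwedge_{a}\Big(\Diamond p_a\to\Diamond\bigvee_{b\ne a}p'_b\Big).$$

If $M$ does not halt, $A$ matches every action and quits right after $B$ does. By the time *done* appears, both have announced the same action. So no prefix satisfies the mapping.

If $M$ halts, $B$ follows the run of Lemma 5(2), quits after the first mismatch, and stops when *done* appears. By then $A$ has announced nothing or a different action. If $A$ quits earlier with $p_a$, then $B$ performs an idle action other than $a$, quits, and stops at *done*. In both cases $B$ wins. $\square$

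## 6. Related Work

Our framework and target mappings come from De Giacomo et al. (2022). Amram et al. (2021) solve separated GR($k$) games on finite graphs. Their *delay property*, that the responding agent may safely fall behind, is the idea behind the last step of Lemma 4. Both works concern finite domains.

Games on VASS are decidable when the counters constrain one player, as in energy games (Brázdil, Jančar, & Kučera, 2010) and single-sided parity games (Abdulla, Mayr, Sangnier, & Sproston, 2013). Sağlam and Zetzsche (2026) extend energy objectives to other storage mechanisms. With counters on both sides, strong and weak simulation are decidable for one counter each (Abdulla & Čerāns, 1998; Hofman, Mayr, & Totzke, 2013), and undecidable in general (Jančar, 1995). Lemma 5 adapts Jančar's idea of rewarding the opponent for a false zero test. Corollary 1 is a branching-time counterpart of comparing subword closures of Petri net languages (Habermehl, Meyer, & Wimmel, 2010; Zetzsche, 2016).

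For a mapping $\varphi\leftrightarrow\psi$, our game is the Lipschitz variant of Wadge's game, played on the runs of two nets. Finkel (2001) gave an effective description of the Wadge hierarchy for one blind counter. Duparc, Finkel, and Ressayre (2014) showed that the hierarchy for deterministic Petri nets has height $\omega^{\omega^2}$. Their setting differs from ours in that a player may choose a word on which the net blocks. We know of no earlier algorithm for games between two unrestricted nets with arbitrary separated objectives.

Separated mappings are known in automata theory as ω-recognizable relations. Löding and Spinrath (2019) proved that one can decide whether an ω-regular relation is of this kind, so the dividing line of Corollary 2 can be tested. Bergsträßer and Ganardi (2023) studied that test through infinite families of inequivalent words, which are also the starting point of Lemma 6.

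Several tools in Section 4 are classical. Records are latest appearance records (Gurevich & Harrington, 1982), and the analysis of cycles by flow equations follows Kosaraju and Sullivan (1988). Using a finite-state strategy to turn "finitely often" into a uniform bound is familiar from cost games (Colcombet & Löding, 2008). Replacing counters by fairness constraints appears in generalized planning (Bonet, De Giacomo, Geffner, & Rubin, 2017). What we add is the comparison of expiry times and the online construction of Lemma 3, which together make the abstraction exact for both players.

## 7. Conclusion and Discussion

Over infinite traces, mimicking between two Petri nets is decidable and ACKERMANN-complete for separated mappings. No larger Boolean-closed class of ω-regular mappings is decidable. In this setting, that determines how far separation can be exploited.

Three questions remain. First, Theorem 3 concerns Boolean-closed classes, and an individual non-separated mapping may still be decidable. For example, requiring $B$ to reach its target no later than $A$ only compares two shortest runs. We have not classified individual mappings. Second, our lower bound uses an unbounded number of counters, and we leave open the exact complexity for a fixed number. Third, Lemma 3 relies on an agent being able to repeat a cycle at will. Domains with nondeterministic action effects would need a different argument.

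## References

Abdulla, P. A., & Čerāns, K. (1998). Simulation is decidable for one-counter nets. In *CONCUR*.

Abdulla, P. A., Mayr, R., Sangnier, A., & Sproston, J. (2013). Solving parity games on integer vectors. In *CONCUR*.

Amram, G., Bansal, S., Fried, D., Tabajara, L. M., Vardi, M. Y., & Weiss, G. (2021). Adapting behaviors via reactive synthesis. In *CAV*.

Bergsträßer, P., & Ganardi, M. (2023). Revisiting membership problems in subclasses of rational relations. In *LICS*.

Bonet, B., De Giacomo, G., Geffner, H., & Rubin, S. (2017). Generalized planning: Non-deterministic abstractions and trajectory constraints. In *IJCAI*.

Brázdil, T., Jančar, P., & Kučera, A. (2010). Reachability games on extended vector addition systems with states. In *ICALP*.

Büchi, J. R., & Landweber, L. H. (1969). Solving sequential conditions by finite-state strategies. *Trans. Amer. Math. Soc.*, 138.

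Colcombet, T., & Löding, C. (2008). The non-deterministic Mostowski hierarchy and distance-parity automata. In *ICALP*.

Czerwiński, W., & Orlikowski, Ł. (2021). Reachability in vector addition systems is Ackermann-complete. In *FOCS*.

De Giacomo, G., Fried, D., Patrizi, F., & Zhu, S. (2022). Mimicking behaviors in separated domains. arXiv:2205.09201.

Duparc, J., Finkel, O., & Ressayre, J.-P. (2014). The Wadge hierarchy of Petri nets ω-languages. In *Logic, Computation, Hierarchies*.

Figueira, D., Figueira, S., Schmitz, S., & Schnoebelen, P. (2011). Ackermannian and primitive-recursive bounds with Dickson's lemma. In *LICS*.

Finkel, O. (2001). An effective extension of the Wagner hierarchy to blind counter automata. In *CSL*.

Gurevich, Y., & Harrington, L. (1982). Trees, automata, and games. In *STOC*.

Habermehl, P., Meyer, R., & Wimmel, H. (2010). The downward-closure of Petri net languages. In *ICALP*.

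Hofman, P., Mayr, R., & Totzke, P. (2013). Decidability of weak simulation on one-counter nets. In *LICS*.

Jančar, P. (1995). Undecidability of bisimilarity for Petri nets and some related problems. *Theor. Comput. Sci.*, 148.

Karp, R. M., & Miller, R. E. (1969). Parallel program schemata. *J. Comput. Syst. Sci.*, 3.

Kosaraju, S. R., & Sullivan, G. F. (1988). Detecting cycles in dynamic graphs in polynomial time. In *STOC*.

Leroux, J. (2021). The reachability problem for Petri nets is not primitive recursive. In *FOCS*.

Leroux, J., & Schmitz, S. (2019). Reachability in vector addition systems is primitive-recursive in fixed dimension. In *LICS*.

Löding, C., & Spinrath, C. (2019). Decision problems for subclasses of rational relations over finite and infinite words. *Discrete Math. Theor. Comput. Sci.*, 21.

Mayr, E. W., & Meyer, A. R. (1981). The complexity of the finite containment problem for Petri nets. *J. ACM*, 28.

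Rackoff, C. (1978). The covering and boundedness problems for vector addition systems. *Theor. Comput. Sci.*, 6.

Sağlam, I., & Zetzsche, G. (2026). Infinite-state games with energy objectives beyond counters. arXiv:2605.05935.

Schmitz, S. (2016). Complexity hierarchies beyond elementary. *ACM Trans. Comput. Theory*, 8.

Thomas, W. (1997). Languages, automata, and logic. In *Handbook of Formal Languages*, Vol. 3.

Zetzsche, G. (2016). The complexity of downward closure comparisons. In *ICALP*.
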